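# Statistical Limits of Cost-Sensitive Listwise Ranking under the Conditional Logistic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far document weights can improve cost-sensitive ListMLE, each of whose terms compares one document with the documents of lower relevance. We assume a linear ranking function and labels from the conditional logistic model. The cost of a regular estimator is the asymptotic number of queries it needs, relative to maximum likelihood, and we take the worst case over bounded feature distributions. For lists with $m$ relevant and $n-m$ irrelevant documents, it is proven that the best cost over all weights is exactly $(m+1)^2/(4m)$, and that unit weights attain it. We then allow arbitrary terms involving $r$ relevant and $s$ irrelevant documents. The best cost becomes $\Theta(1+m/r^2+(n-m)/s^2)$, with absolute constants. The lower bounds also hold for the number of queries needed to reach a small NDCG@k regret.

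## 1 Introduction

Relevance judgments take few values, so the documents of a query are heavily tied. Ranking approaches deal with the ties in different ways. ListMLE [2] orders the tied documents arbitrarily. Pairwise approaches split the list into pairs of different relevance. The cost-sensitive ListMLE of Lu et al. [1] compares each document with all less relevant ones, and attaches weights to the comparisons.

Lu et al. derive their weights from an upper bound on the NDCG loss. Later work characterized the losses that are consistent with NDCG [3]. Neither kind of result tells how much information a loss discards, or whether better weights can recover it. Statistical efficiency has been studied for rank-breaking [8] and for pseudo-likelihood [9], but those studies do not give the best performance over all weights.

In this paper, we determine that performance for linear ranking functions under the conditional logistic model. The comparison with maximum likelihood is asymptotic and worst-case. Suppose that $m$ of the $n$ documents are relevant.

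- Every regular estimator built from terms like those of cost-sensitive ListMLE can need $(m+1)^2/(4m)$ times as many queries. Unit weights never need more, whatever the list length.
- If a term involves $r$ relevant documents and all irrelevant ones, the best factor lies between $m/(4r^2)$ and $1+m/(4r^2)$.
- If a term involves $r$ relevant and $s$ irrelevant documents, the best factor is $\Theta(1+m/r^2+(n-m)/s^2)$.

The last result shows that the penalties for the two restrictions add, although one might expect them to multiply. In particular, terms with about $\sqrt m$ relevant and $\sqrt{n-m}$ irrelevant documents are necessary and sufficient for a bounded factor.

## 2 The Label Model and NDCG

A query has $n$ documents with features $x_j\in\mathbb R^d$. Let $f(x)=\langle w,x\rangle$, and call $v_j=e^{f(x_j)}$ the *strength* of document $j$. For binary labels, the set $S$ of relevant documents has a given size $m$, where $1\le m<n$, and

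$$P(S)=\frac{\prod_{j\in S}v_j}{e_m(v_1,\dots,v_n)}.\tag{1}$$

Here $e_m$ is the elementary symmetric polynomial. We call (1) the *conditional Bernoulli* (CB) law. It is logistic regression with an arbitrary intercept for each query, conditioned on the number of relevant documents. Put $\bar m=n-m$. The complement $\bar S$ is CB of size $\bar m$ with features $-x_j$. We refer to this symmetry as *flipping*.

For graded labels, the highest level is drawn by (1), the next level is drawn from the remaining documents, and so on. This is Cox's discrete model for ties [4]. Without ties it is the Plackett–Luce model underlying ListMLE. Labels are binary unless stated otherwise.

A *design* is a distribution of feature lists, and also of level sizes in the graded case. Features are bounded and queries are independent. Let $G$ be the gradient of the log-likelihood of one query. For binary labels,

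$$G=T-E[T\mid x_1,\dots,x_n],\qquad T=\sum_{j\in S}x_j.$$

The Fisher information $J=E\,GG^\top$ is assumed nonsingular.

For binary labels, the NDCG@k of a ranked list $\pi$ is $\sum_{j\in S,\,\pi(j)\le k}1/\log_2(1+\pi(j))$, divided by a constant depending on $m$ and $k$. By (1),

$$P(i\in S)-P(j\in S)=(v_i-v_j)\,\frac{e_{m-1}\big((v_t)_{t\ne i,j}\big)}{e_m(v)}.\tag{2}$$

Hence sorting by the true $f$ maximizes expected NDCG@k. The *regret* of $w'$ is the expected NDCG@k lost by sorting with $w'$ instead.

## 3 Listwise Approach with Tied Documents

### 3.1 Existing Loss Functions and Their Order

The cost-sensitive ListMLE loss [1, Eq. (11)] is

$$L=\sum_j\beta_j\log\Big(1+\sum_{t:\,y_t<y_j}\alpha_{j,t}\,e^{f(x_t)-f(x_j)}\Big),\tag{3}$$

where $y_j$ is the relevance level and the normalizer is absorbed in $\beta_j$.

For $1\le r\le m$ and $1\le s\le\bar m$, a function of a labeled query has *order* $(r,s)$ if it equals

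$$\sum_{A\subseteq S,\,|A|=r}\ \ \sum_{B\subseteq\bar S,\,|B|=s}g(x_A,x_B)\tag{4}$$

for some function $g$ of the two multisets of features. Sums over smaller subsets can also be written in this form.

The gradient of (3) has order $(1,\bar m)$ for any weights computed from the relevance levels. This remains true if the weights of term $j$ also depend on the features of $j$ and of the irrelevant documents. Pairwise losses with weights computed from the levels have order $(1,1)$. Weights that depend on a document's current rank among all documents are not covered.

An estimator from $N$ queries is *regular of order* $(r,s)$ if

$$\hat w=w+\frac1N\sum_{q=1}^N\varphi(\text{query }q)+o_P(N^{-1/2}),\qquad E\varphi=0,\quad E\,\varphi G^\top=\mathrm{Id},\tag{5}$$

where $\varphi$ is square integrable and has order $(r,s)$. Its *cost* is the least $C$ such that $E\,\varphi\varphi^\top\preceq CJ^{-1}$. Thus it needs $C$ times as many queries as maximum likelihood to match its accuracy in every direction. Define

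$$\mathcal E(r,s)=\sup_{d,\ \text{design},\ w}\ \ \inf_{\text{regular of order }(r,s)}\ \text{cost}.$$

The Cramér–Rao inequality gives $\mathcal E(r,s)\ge1$. The infimum allows estimators tuned to the design, but our upper bounds use rules that do not know it.

We build estimators in the standard way. Suppose $U_w$ is smooth in $w$ and has mean zero under $w$ for every list. Put $H=E\,UG^\top$ and $V=E\,UU^\top$, and assume $H$ is nonsingular. One Newton step for the equation $\sum_qU_w=0$, from any $\sqrt N$-consistent starting point, gives (5) with $\varphi=H^{-1}U$ [10, Sect. 5.7]. When $-U$ is the gradient of a convex loss, the minimizer has the same expansion [11]. All matrices $H$ below are symmetric, so the asymptotic covariance is $H^{-1}VH^{-1}$.

### 3.2 Analysis of the Unit-Weight Loss

Fix a list. Given $S$, choose independent uniform subsets $A\subseteq S$ and $B\subseteq\bar S$ of sizes $R$ and $R'$. We call $K=A\cup B$ a *random block*, and write $p=R/m$ and $q=R'/\bar m$. Given $K$ and the labels outside it, $A$ is CB on $K$.

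The next lemma is an instance of the local-to-global argument of Anari et al. [12].

**Lemma 1.** *Every function $F$ of $S$ satisfies*
$$E\operatorname{Var}(F\mid K,\text{ labels outside }K)\ge pq\operatorname{Var}F.$$

*Proof.* The polynomial $e_m$ is log-concave on the positive orthant [13]. Differentiating $\log e_m\big((v_j(1+tg_j))_j\big)$ twice at $t=0$ gives
$$\operatorname{Var}\sum_{j\in S}g_j\le E\sum_{j\in S}g_j^2.$$
Assume $EF=0$, take $g_j=E[F\mid j\in S]$, and call the right side $W$. Then $W=E[F\sum_{j\in S}g_j]\le\sqrt{W\operatorname{Var}F}$, so $W\le\operatorname{Var}F$.

Revealing one uniform element of $S$ removes variance $W/m$, so it leaves at least the fraction $1-1/m$. The remaining set is again CB. Revealing $m-R$ elements therefore leaves at least the fraction $\prod_{i=R+1}^m(1-1/i)=p$. Flip, and reveal $\bar m-R'$ irrelevant documents in the same way. ∎

Define the operator

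$$\mathcal LF(S)=\sum_{j\in S}\sum_{t\notin S}\frac{v_t}{v_j+\sum_{i\notin S}v_i}\,\big(F(S)-F(S-j+t)\big).\tag{6}$$

It is self-adjoint under (1). Its quadratic form is $m$ times the expected conditional variance in Lemma 1, with $R=1$ and $R'=\bar m$. Hence $\mathcal L1=0$, and the spectrum of $\mathcal L$ on mean-zero functions lies in $[1,m]$.

The negative gradient of (3) with $\alpha=\beta=1$ is exactly $\mathcal LT$. Obtaining estimating functions from a Markov generator in this way is an idea of Baddeley [14].

## 4 Limits of the Cost-Sensitive Listwise Framework

### 4.1 A Lower Bound for All Weights

For $1\le r<m$, let $\Lambda=\Lambda(r,m)$ be the largest value of $Q(0)$ over polynomials $Q$ of degree at most $r$ with $|Q(i)|\le1$ for $i=1,\dots,m$. This quantity is familiar from polynomial approximation of the OR function [15], whose method we borrow.

**Lemma 2.** *We have $(1-\Lambda^{-2})^{-1}\ge m/(4r^2)$. For $r=1$ the left side equals $(m+1)^2/(4m)$.*

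Appendix A contains the proof.

**Theorem 1.** *Let $1\le r<m<n$ and $\varepsilon>0$. There is a design with $d=2$, $w=(1,0)$ and diagonal $J$ that has the following properties.*

*(i) Every real function $\varphi$ of order $(r,\bar m)$ with $E\,\varphi G_2=1$ satisfies*
$$J_{22}\,E\varphi^2\ge(1-\Lambda^{-2})^{-1}-\varepsilon.$$

*(ii) For every $k\ge1$ there is $\gamma_k>0$ such that the NDCG@k regret of $w'$ is $(\gamma_k+o(1))(w_2'/w_1')^2$ as $w'\to w$.*

*The same statement holds for order $(m,s)$, where $m\geq1$ and $1\le s<\bar m$, with $\Lambda=\Lambda(s,\bar m)$.*

*Proof.* By linear programming duality there are $c_1,\dots,c_m$ such that

$$\sum_i|c_i|=\Lambda,\qquad Q(0)=\sum_ic_iQ(i)\quad\text{whenever }\deg Q\le r.\tag{7}$$

In particular, $\sum_ic_i=1$.

*The design.* Let $t>0$ be small, and let $\sigma$ be an independent uniform sign. For $0\le i\le m$, list $i$ consists of

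- one special document of strength $1$;
- $m-i$ documents of strength $t^{-1}$;
- $i$ documents of strength $t$;
- $\bar m-1$ documents of strength $t^2$.

The first feature is the logarithm of the strength. The second feature is $\sigma$ for the special document and $0$ for the others.

We add a *probe* list. Its first two documents have features $(2+\xi,\sigma)$ and $(2,0)$, with $\xi$ uniform on $[-1,1]$. Its other documents have features $(0,0)$.

Give weight $1$ to list $0$, weight $i|c_i|$ to list $i\ge1$, and weight $t^2$ to the probe. Divide by the total weight $W$. The random sign makes $J$ diagonal, and both diagonal entries are positive.

*Proof of (i).* All limits are as $t\to0$. In list $i$, let $O_i$ be the outcome in which the relevant documents are exactly those of strengths $t^{-1}$ and $t$. Let $P_i$ be the probability of drawing list $i$ and outcome $O_i$.

In list $0$, the set $O_0$ is the unique heaviest set, so $P_0\sim1/W$. In list $i\ge1$ there are $i$ heaviest sets, all containing the special document. Among the sets omitting that document, $O_i$ is the unique heaviest, and its weight is $t$ times the maximum. Thus both $O_i$ and the event that the special document is irrelevant have conditional probability $\sim t/i$. The probe contributes $O(t^2)$ to $J_{22}$. It follows that

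$$P_i\sim t|c_i|/W\quad(c_i\ne0),\qquad J_{22}\sim t\Lambda/W.\tag{8}$$

Let $U$ have order $(r,\bar m)$, and fix $\sigma$. The irrelevant documents have the same features in all the outcomes $O_i$. By (4), the value of $U$ at $O_i$ therefore has the form $\sum_l\binom il\binom{m-i}{r-l}g_l$. This is a polynomial in $i$ of degree at most $r$.

The value of $G_2$ tends to $0$ at $O_0$, and to $-\sigma$ at $O_i$ for $i\ge1$. Let $\Delta_i$ be the value of $U-G_2$ at $O_i$. By (7), the contribution of $U$ cancels in
$$\sum_{i\ge1}c_i\Delta_i-\Delta_0=\sigma+o(1),$$
so the error term does not depend on $U$. The Cauchy–Schwarz inequality gives

$$1-o(1)\le E\big[(U-G_2)^2\mid\sigma\big]\Big(\frac1{P_0}+\sum_{c_i\ne0}\frac{c_i^2}{P_i}\Big).$$

By (8), the last factor is asymptotic to $W\Lambda/t\sim\Lambda^2/J_{22}$. Hence
$$E(U-G_2)^2\ge(\Lambda^{-2}-o(1))J_{22}$$
uniformly in $U$. For $U=\varphi/E\varphi^2$, the left side equals $J_{22}-1/E\varphi^2$. This proves (i) for small enough $t$.

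*Proof of (ii).* Fix that $t$. For $w'$ near $w$, lists $0,\dots,m$ are sorted optimally, and the first two probe documents occupy the first two positions. They are misordered exactly when $\xi$ lies between $0$ and $-\sigma w_2'/w_1'$. By (2), the expected loss is then a positive constant times $|\xi|(1+o(1))$. Integrating over $\xi$ proves (ii).

For order $(m,s)$, construct the numbered lists with $\bar m$ in place of $m$, flip them, and keep the probe. ∎

On this design, $N$ times the regret of a regular estimator converges in law to $\gamma_kE[\varphi_2^2]\,\chi_1^2$. For maximum likelihood the limit is $\gamma_kJ_{22}^{-1}\chi_1^2$. So (i) also bounds the ratio of the numbers of queries needed to reach a small NDCG@k regret with fixed confidence.

### 4.2 A Matching Bound Using All Less Relevant Documents

For real $M>1$, define $\eta$ by $\tanh(\eta/2)=M^{-1/2}$, so that $\eta\ge2/\sqrt M$. With $C_r$ the Chebyshev polynomial of degree $r$, put
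$$Q_{r,M}(x)=C_r\Big(\frac{M+1-2x}{M-1}\Big)\Big/C_r\Big(\frac{M+1}{M-1}\Big).$$
Then
$$Q_{r,M}(0)=1,\qquad |Q_{r,M}|\le1/\cosh(r\eta)\ \text{ on }[1,M].\tag{9}$$
The bound in (9) is less than $1/3$ when $r\ge\sqrt M$.

**Theorem 2.** *For all $1\le r\le m<n$,*
$$\mathcal E(1,\bar m)=\frac{(m+1)^2}{4m},\qquad\frac m{4r^2}\le\mathcal E(r,\bar m)\le1+\frac m{4r^2}.$$
*The loss (3) with unit weights attains the first value. The upper bounds also hold for graded labels when every level except the lowest has at most $m$ documents. A term then involves at most $r$ documents of one level, together with all documents below that level.*

*Proof.* The lower bounds follow from Theorem 1 and Lemma 2 when $r<m$, and from $\mathcal E\ge1$ when $r=m$. If $m=1$, the unit-weight loss is the negative log-likelihood. Assume $m>1$, and take
$$U=\big(1-Q_{r,m}(\mathcal L)\big)T.$$
The function $\mathcal LT$ has order $(1,\bar m)$. By (6), each further application of $\mathcal L$ adds at most one relevant document to a term. Hence $U$ has order $(r,\bar m)$ and mean zero.

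Since $U-G=-Q_{r,m}(\mathcal L)G$, the spectral bound and (9) give

$$V-2H+J\preceq J/\cosh^2(r\eta).\tag{10}$$

For graded labels, apply the same polynomial at every level and add the results. Each level's contributions to $U$ and $G$ have mean zero given the higher levels. Thus $V$, $H$ and $J$ add over the levels, and (10) still holds.

Put $\kappa=\tanh^2(r\eta)$. Then (10) reads $V\preceq2H-\kappa J$, which also shows that $H$ is positive definite. Expanding $(H-\kappa J)J^{-1}(H-\kappa J)\succeq0$ gives $2H-\kappa J\preceq HJ^{-1}H/\kappa$. The cost is therefore at most
$$\frac1\kappa=1+\frac1{\sinh^2(r\eta)}\le1+\frac m{4r^2}.$$
For $r=1$, the function $U$ is proportional to $\mathcal LT$, and $1/\kappa=(m+1)^2/(4m)$. In that case the last step is the Kantorovich inequality. ∎

### 4.3 A Matching Bound for Every Order

Restricting both sides needs another construction. Nesting the Chebyshev construction inside its flipped version would put about $\sqrt{m\bar m}$ irrelevant documents in a term, whereas the lower bound asks for only $\sqrt{\bar m}$. We close the gap with two lemmas. The first is an analogue, for the CB law, of Hoeffding's variance bound for U-statistics [17].

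**Lemma 3.** *Let $u(A,B)$ be a function of a random block with $E[u\mid K]=0$. Then*
$$E\big(E[u\mid S]\big)^2\le(p+q-pq)\,Eu^2.$$

*Proof.* Draw two blocks $K$ and $K'$ independently given $S$, with values $u$ and $u'$. The left side is $E\,uu'$. Let $\mathcal G$ reveal $K$, $K'$ and all labels outside $K\triangle K'$. Given $\mathcal G$, the relevant subsets of $K\setminus K'$ and $K'\setminus K$ have fixed sizes and are independent CB sets. So $u$ and $u'$ are conditionally independent. By Cauchy–Schwarz and symmetry,
$$E\,uu'\le E\big(E[u\mid\mathcal G]\big)^2=Eu^2-E\operatorname{Var}(u\mid\mathcal G).$$

Given their sizes, $A\setminus K'$ and $B\setminus K'$ form a random block inside $K$. The two sizes are independent of each other and of $(S,K)$, with means $(1-p)R$ and $(1-q)R'$. Lemma 1, applied inside $K$, gives $E\operatorname{Var}(u\mid\mathcal G)\ge(1-p)(1-q)Eu^2$. ∎

The second lemma is the main construction.

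**Lemma 4.** *There is an absolute constant $c>0$ with the following property. Every list has a self-adjoint operator $\mathcal M$ on functions of $S$, depending smoothly on the strengths, such that*

*(a) $\mathcal M1=0$ and $0\preceq\mathcal M\preceq20\,\mathrm{Id}$;*

*(b) $E[Z\,\mathcal MZ]\ge c\operatorname{Var}Z$ for every function $Z=\sum_{j\in S}z_j$;*

*(c) $\mathcal MT$ has order $(r,s)$ for some $r\le23\sqrt m$ and $s\le23\sqrt{\bar m}$.*

Appendix B contains the proof. The operator draws an auxiliary labeling with independent labels and reshuffles the documents on which it disagrees with $S$. Its normalization depends on two counts of disagreements only, and is replaced by a polynomial of low degree in each.

**Theorem 3.** *There is an absolute constant $C$ such that, for binary labels and all $1\le r\le m$ and $1\le s\le n-m$,*
$$\max\Big\{1,\ \frac m{4r^2},\ \frac{n-m}{4s^2}\Big\}\ \le\ \mathcal E(r,s)\ \le\ C\Big(1+\frac m{r^2}+\frac{n-m}{s^2}\Big).$$

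*Proof.* A function of order $(r,s)$ also has orders $(r,\bar m)$ and $(m,s)$. Theorem 1 and Lemma 2 give the lower bound.

For the upper bound, choose block sizes and an operator $\mathcal M_K$ on each block as follows.

- If $r,s\ge23$, take $R=\min(m,\lfloor r/23\rfloor^2)$ and $R'=\min(\bar m,\lfloor s/23\rfloor^2)$. Use the operator of Lemma 4, divided by $20$.
- If $s<23$, take $R=\min(m,r^2)$ and $R'=1$. Use $(1-Q_{r,R}(\mathcal L))/2$, or $\mathcal L$ itself if $R=1$.
- If $r<23\le s$, flip the preceding choice.

In every case $\mathcal M_K1=0$ and $0\preceq\mathcal M_K\preceq\mathrm{Id}$. Property (b) holds with an absolute constant $c'$, by Lemma 4 or by (9). Also $1/p=O(1+m/r^2)$ and $1/q=O(1+\bar m/s^2)$.

Let $T_K=\sum_{j\in A}x_j$ and $u=\mathcal M_KT_K$. Let $U$ be the average of $u$ over all blocks, given the labeled query. Then $U$ has order $(r,s)$.

Given the list, the block and the labels outside it, $u$ has mean zero and $G-T_K$ is constant. Therefore $H=E\,uT_K^\top$, which is symmetric. Property (b) and Lemma 1 give $H\succeq c'pq\,J$.

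Since $\mathcal M_K^2\preceq\mathcal M_K$, we have $E\,uu^\top\preceq H$. Lemma 3, applied to each list and each direction, gives $V\preceq(p+q)H$. Consequently
$$H^{-1}VH^{-1}\preceq(p+q)H^{-1}\preceq\frac1{c'}\Big(\frac1p+\frac1q\Big)J^{-1}.\qquad∎$$

### 4.4 Differences from Earlier Efficiency Analyses

The unit-weight loss itself is not new. It is a pseudo-likelihood in the sense of Besag [6]. Feeney and Hughes [5] derived its terms as conditional probabilities in contrastive learning, and Liang [7] introduced the pairwise analogue for matched case-control data. Our results differ from the closest analyses in three respects.

First, the class of methods is wider. Koehler et al. [9] relate the performance of score matching and pseudo-likelihood to functional inequalities for Markov chains, a principle that our upper bounds share. Their bounds concern those particular estimators. Theorem 1 covers every regular estimator of a given order, including estimators that do not minimize any loss.

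Second, our bounds do not depend on the range of the scores. Khetan and Oh [8] trade the size of the tied groups used by an estimator against its accuracy. They work with a different tie model, a coarsened Plackett–Luce ranking, and their guarantee has factors exponential in the score range.

Third, both sides of a comparison may be restricted. We know of no earlier bounds that match for all $m$, $n$, $r$ and $s$.

### 4.5 A Case: Cost-Sensitive ListMLE

Non-unit weights may bias the estimate of $w$, whereas ranking needs only its direction. Such a bias does not avoid the lower bound.

Take $m\ge2$ and the design of Theorem 1 with $r=1$. Let the true parameter be $(1,\theta)$, with $\theta$ near zero. Suppose the expectation of (3) has a nonzero minimizer $\bar w(\theta)$ with nonsingular Hessian. There are two possibilities.

If $\bar w(\theta)$ is not a positive multiple of $(1,\theta)$ for some such $\theta$, it misorders the probe for an interval of values of $\xi$. The regret at that $\theta$ then stays bounded away from zero as $N\to\infty$.

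Otherwise $\bar w_2(\theta)/\bar w_1(\theta)=\theta$ near zero. At $\theta=0$, the influence function $\psi$ of $\hat w$ is a fixed matrix times $\nabla L$. Differentiating the first-order condition in $\theta$ gives $\bar w'(0)=E\,\psi G_2$. By the chain rule, the influence function $\varphi$ of $\hat w_2/\hat w_1$ has order $(1,\bar m)$ and satisfies $E\,\varphi G_2=1$. Theorem 1 applies, and gives the factor $(m+1)^2/(4m)-\varepsilon$ for NDCG@k.

## 5 Numerical Comparison

Lu et al. report that the queries of TD2003 and TD2004 have 1000 documents, and that most have at most 15 relevant ones. Table 1 evaluates our bounds at such sizes. The pairwise bound is $(\bar m+1)^2/(4\bar m)$, from the flipped case of Theorem 1. These are worst-case values under model (1), not measurements on the datasets.

**Table 1.** Worst-case number of queries relative to maximum likelihood

| $n$ | $m$ | Cost-sensitive ListMLE, best weights | Any regular estimator of order $(1,1)$ |
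|---|---|---|---|
| 1000 | 1 | 1.00 | at least 250.25 |
| 1000 | 5 | 1.80 | at least 249.25 |
| 1000 | 15 | 4.27 | at least 246.75 |
| 200 | 20 | 5.51 | at least 45.50 |

## 6 Conclusion

Under the conditional logistic model, the listwise form of cost-sensitive ListMLE removes the list length from the worst-case asymptotic cost. The remaining factor $(m+1)^2/(4m)$ cannot be reduced by weights. It can be reduced by terms that involve several relevant documents, and Theorem 3 gives the whole trade-off for binary labels up to a constant.

The results concern a correctly specified model, and the hard designs have large score gaps. Weights may still help on a particular dataset or under misspecification. The limits are statistical, since the exact likelihood can be evaluated by a recursion in $O(nm)$ operations [18]. Our higher-order estimators serve to show tightness, and the constant in Theorem 3 is large. Its best value remains open.

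## A Theoretical Justification of Lemma 2

For $r=1$ we have $Q(0)=(mQ(1)-Q(m))/(m-1)$. Hence $\Lambda=(m+1)/(m-1)$, which gives the stated value.

In general, put $x=r^2/m$. The claim is trivial for $x\ge1/4$, so assume $x<1/4$. We follow Ehlich and Zeller [16]. Let $Q$ be admissible, and let $B=\max_{[1,m]}|Q|$. Applying Markov's inequality for polynomials twice gives
$$\max_{[1,m]}|Q''|\le\frac{4r^2(r-1)^2}{(m-1)^2}B\le4x^2B.$$
If $B$ is attained at an endpoint, then $B\le1$. Otherwise $Q'$ vanishes at a maximizer, and an integer lies within $1/2$ of it. Taylor's formula then gives $B\le1+x^2B/2$. In both cases $B\le1/(1-x^2)$.

The extremal property of Chebyshev polynomials gives $Q(0)\le B\cosh(r\eta)$, where $\tanh(\eta/2)=m^{-1/2}$. Since $\tanh(r\eta/2)\le r\tanh(\eta/2)=\sqrt x$, we have $\cosh(r\eta)\le(1+x)/(1-x)$. Thus $\Lambda^{-1}\ge(1-x)^2$, and
$$1-\Lambda^{-2}\le1-(1-x)^4\le4x.\qquad∎$$

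## B Theoretical Justification of Lemma 4

By flipping, we may assume $m\le\bar m$.

**Step 1: a polynomial normalization.** For $M>1$, let
$$\psi_M(x)=\frac{3\big(1-Q_{\lceil\sqrt M\rceil,M}(x)\big)}{4x}.$$
By (9), this is a polynomial of degree at most $\sqrt M$, and $1/2\le x\psi_M(x)\le1$ on $[1,M]$. Define
$$\gamma(b)=\psi_{1+\bar m/m}(1+b/m),\qquad\phi_1(a,b)=\gamma(b)\,\psi_{2m}\big(a+b\gamma(b)\big),\qquad\phi=ab\,\phi_1^4.$$

Let $1\le a\le m$ and $1\le b\le\bar m$. Then $a+b\gamma(b)\in[1,2m]$ and $a/\gamma(b)\in[a,2a+2b]$. Hence $\frac1{6(a+b)}\le\phi_1\le\frac1{a+b}$, and

$$6^{-4}\frac{ab}{(a+b)^4}\le\phi(a,b)\le\frac{ab}{(a+b)^4}.\tag{11}$$

Also $\phi=0$ when $ab=0$. The degree of $\gamma$ is at most $\sqrt{2\bar m/m}$. So $\phi_1$ has degree at most $\sqrt{2m}$ in $a$ and at most $5\sqrt{\bar m}$ in $b$. The degrees of $\phi$ are at most $1+20\sqrt m$ and $1+20\sqrt{\bar m}$.

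**Step 2: the auxiliary labeling.** For $\lambda\in\mathbb R$, let $S'$ contain each document $i$ independently with probability $p_i=v_ie^\lambda/(1+v_ie^\lambda)$, independently of $S$. Its mean size $\mu$ increases from $0$ to $n$, and $d\mu/d\lambda$ equals the variance $\tau=\sum_ip_i(1-p_i)$.

Given $|S'|=l$, the set $S'$ is CB of size $l$, whatever $\lambda$ is. Write $P_l$ and $E_l$ for the resulting law of $(S,S')$. We claim that

$$\frac17\le\rho_l:=\int_0^nP(|S'|=l)\,d\mu\le2\qquad(0<l<n).\tag{12}$$

For the upper bound, let $N_i=|S'\setminus\{i\}|$. Then $dP(|S'|\ge l)=\sum_iP(N_i=l-1)\,dp_i$, and this integrates to $1$. The same holds with $l+1$ in place of $l$. Now use $d\mu=\sum_idp_i$ and $P(|S'|=l)\le P(N_i=l-1)+P(N_i=l)$.

For the lower bound, put $g(\mu)=P(|S'|=l)$, and let $\tau_0$ be the variance at $\mu=l$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [19]. Adding an independent uniform variable on $[0,1]$ thus gives a density bounded by $g(l)$, with variance $\tau_0+1/12$. Such a density has variance at least $1/(12g(l)^2)$, so $g(l)\ge(1+12\tau_0)^{-1/2}$.

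Direct differentiation gives $(\log g)'=(l-\mu)/\tau$ and $|d\tau/d\mu|\le1$. Write $x=|\mu-l|$.

- Suppose $\tau_0\le4$. For $x<1$, integrality of $|S'|$ gives $\tau\ge x(1-x)$, so $g(\mu)\ge(1-x)g(l)$. Hence $\rho_l\ge g(l)\ge1/7$.
- Suppose $\tau_0>4$. The range $x\le\sqrt{\tau_0}$ lies inside $(0,n)$, because $\tau_0\le\min(l,n-l)$. On this range $\tau\ge\tau_0/2$, so $g(\mu)\ge g(l)/e$. Hence $\rho_l\ge2\sqrt{\tau_0}\,g(l)/e>1/7$.

**Step 3: the operator and property (c).** Put $a=|S\setminus S'|$, $b=|S'\setminus S|$ and $\omega=(a+b)\phi(a,b)$. Let $\mathcal F$ reveal $S\cap S'$ and $S\cup S'$. It determines $a$ and $b$. Given $\mathcal F$, the set $S\setminus S'$ is a uniform $a$-subset of $S\triangle S'$, because every such split has the same weight. Define
$$\mathcal MF=\sum_{l=1}^{n-1}\rho_l\,E_l\big[\omega\,(F-E_l[F\mid\mathcal F])\bigm|S\big].$$
This operator is self-adjoint and annihilates constants. Its quadratic form is

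$$E[F\,\mathcal MF]=\sum_l\rho_l\,E_l\big[\omega\operatorname{Var}(F\mid\mathcal F)\big]\ge0.\tag{13}$$

For $Z=\sum_{j\in S}z_j$, put $D_Z=\sum_{i\in S\setminus S'}\sum_{j\in S'\setminus S}(z_i-z_j)$. Then $(a+b)(Z-E_l[Z\mid\mathcal F])=D_Z$. Sizes $0$ and $n$ give $\phi=0$, so

$$\mathcal MZ=\int_{\mathbb R}\tau(\lambda)\,E_\lambda\big[\phi(a,b)D_Z\bigm|S\big]\,d\lambda.\tag{14}$$

Given $S$ and $\lambda$, the indicators of the events $i\in S\triangle S'$ are independent. The mean of each depends only on document $i$ and its label. Expand $\phi(a,b)D_Z$ in these indicators. A monomial involves at most $1+\deg_a\phi$ relevant documents and $1+\deg_b\phi$ irrelevant ones. Expanding $\tau$ adds one more document, and its factor $p_i(1-p_i)$ makes each term and its derivatives integrable. This proves (c) and smoothness.

**Step 4: facts about two CB sets.** Let $X_{ij}$ be the event that $i\in S\setminus S'$ and $j\in S'\setminus S$. Exchanging $i$ and $j$ between the two sets maps $X_{ij}$ to $X_{ji}$. It preserves probability and the counts $a,b$, and it lowers $Z$ by $z_i-z_j$. Hence every function $\chi(a,b)$ satisfies

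$$E_l[Z\chi D_Z]=\sum_{i<j}(z_i-z_j)^2\,E_l[\chi;X_{ij}].\tag{15}$$

Take $l=m$ and $\chi=1/a$, with $\chi=0$ when $a=0$. Then $\chi D_Z=Z(S)-Z(S')$, and (15) becomes a form of the Sen–Yates–Grundy variance formula:

$$\operatorname{Var}Z=\sum_{i<j}(z_i-z_j)^2\,E_m[1/a;X_{ij}].\tag{16}$$

Comparing coefficients of $z_iz_j$ shows that the inclusion indicators of a CB set are negatively correlated.

By Newton's inequalities, the inclusion probabilities of a CB set increase with its size. Their increments sum to one. Now let $Y$ be the size of the difference of two independent CB sets, one of which may instead be fixed. Increasing the size of the first set by one raises $EY$ by an amount in $[0,1]$. Increasing the size of the second lowers $EY$ by an amount in $[0,1]$.

The variable $Y$ is a sum of negatively correlated indicators, so

$$\operatorname{Var}Y\le EY,\qquad E\frac1{1+Y}\le\frac1{1+EY}+\frac{\operatorname{Var}Y}{(1+EY)^2}\le\frac2{1+EY}.\tag{17}$$

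The middle inequality follows from $\frac1x=\frac1y-\frac{x-y}{y^2}+\frac{(x-y)^2}{xy^2}$ with $x=1+Y$ and $y=1+EY$.

**Step 5: property (a).** Fix $S$, and take expectations in this step over $S'$ only. Put $M_0=E_ma$, $h=|l-m|$ and $Y=\min(a,b)$. Thus $Y=a$ for $l\ge m$, and $Y=b$ for $l\le m$. Step 4 gives $M_0-h\le E_lY\le M_0$.

By (11), $\omega\le Y/(2Y+h)^2$ when $Y\ge1$, and $\omega=0$ otherwise.

- If $h\le M_0/2$, use $\omega\le1/(2+2Y)$. Then (17) gives $E_l\omega\le1/(1+M_0/2)$. There are at most $1+M_0$ such sizes, so they contribute at most $2$ to $\sum_lE_l\omega$.
- If $h>M_0/2$, use $E_l\omega\le M_0/h^2$. Since $\sum_{h\ge h_0}h^{-2}\le2/h_0$ for integers $h_0\ge1$, these sizes contribute at most $8$.

By (12), $\sum_l\rho_lE_l[\omega\mid S]\le20$ for every $S$. The form (13) is at most $\sum_l\rho_lE_l[\omega F^2]$, and hence at most $20\,EF^2$. This proves (a).

**Step 6: property (b).** By (15) and (16), it suffices to show that every pair $i,j$ satisfies

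$$\sum_l\rho_l\,E_l[\phi;X_{ij}]\ge c\,E_m[1/a;X_{ij}].\tag{18}$$

Fix the pair. Let $e_l$ now refer to the other $n-2$ documents, with $e_{-1}=e_{n-1}=0$. Let $A_l$ and $A_l'$ be CB sets of size $l-1$ on those documents, with primed sets independent of unprimed ones. Under $P_l$ and given $X_{ij}$, the count $a$ is distributed as $1+|A_m\setminus A_l'|$, and $b=a+l-m$. Put
$$\delta_l=E\frac1{1+|A_l\setminus A_l'|},\qquad M=1+E|A_m\setminus A_m'|.$$

Let $p_{00},p_{01},p_{10},p_{11}$ be the joint label probabilities of $i$ and $j$ in a CB set of size $l$. Formula (16) for that size gives $p_{10}p_{01}-p_{11}p_{00}=p_{10}p_{01}\delta_l$. Equivalently,

$$e_le_{l-2}=(1-\delta_l)\,e_{l-1}^2.\tag{19}$$

Consider the sizes $m\le l\le m+M/8$. There are more than $M/8$ of them, and all are less than $n$ because $M\le\bar m$. For these sizes, Step 4 gives
$$1+E|A_l\setminus A_l'|\ge\tfrac78M,\qquad\tfrac78M\le\bar a:=E_l[a\mid X_{ij}]\le M.$$
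By (17), $\delta_l\le16/(7M)$, and therefore $\sum_{m\le l'<l}\delta_{l'}\le2/7$. Iterating (19) gives
$$\frac{e_{l-2}}{e_{l-1}}\le\frac75\cdot\frac{e_{m-2}}{e_{m-1}},\qquad\frac{e_l}{e_{l-1}}\le\frac{e_m}{e_{m-1}}.$$
Since
$$P_l(j\in S',\,i\notin S')=\frac{v_j}{v_i+v_j+e_l/e_{l-1}+v_iv_j\,e_{l-2}/e_{l-1}},$$
it follows that $P_l(X_{ij})\ge\frac57P_m(X_{ij})$.

Given $X_{ij}$, the variance of $a$ is at most $\bar a-1\le\bar a^2/4$. By Chebyshev's inequality, $|a-\bar a|<\frac34\bar a$ with conditional probability at least $5/9$. On that event both $a$ and $b$ lie in $[M/5,2M]$, so (11) gives $\phi\ge c_1/M^2$ for an absolute constant $c_1>0$.

Using (12), the left side of (18) is at least
$$\frac M8\cdot\frac17\cdot\frac57\cdot\frac59\cdot\frac{c_1}{M^2}\,P_m(X_{ij}).$$
By (17), $E_m[1/a;X_{ij}]=\delta_mP_m(X_{ij})\le2P_m(X_{ij})/M$. This proves (18), and with it the lemma. ∎
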